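\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ramp}{\operatorname{ramp}}
\newcommand{\mul}{\operatorname{mul}}
\newcommand{\bit}{\operatorname{bit}}
\newcommand{\wb}{\omega_{\mathrm{bit}}}

\title{Smooth Neural Networks Multiply and Invert Matrices\\ with Exponent $1+\omega/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced basis constructions of neural networks for parametric PDEs rest on a subnetwork that inverts $d\times d$ matrices with uniform accuracy $\eps$. The published constructions imitate exact algorithms, so the exponent of $d$ in their size is at least the matrix multiplication exponent $\omega$. We show that $1+\omega/2$ is enough. For every activation function that is smooth and not affine on some interval, including tanh, GELU, ReQU and $y^2$, networks with $d^{1+\omega/2+o(1)}\log^2(1/\eps)$ non-zero parameters of quasi-polynomial magnitude multiply and invert matrices in the supremum norm. The condition number enters only polylogarithmically. For the usual Lipschitz activations, this exponent and the whole trade-off between size and depth are optimal, unless Boolean circuits multiply matrices with an exponent below $\omega$. For sine networks with unrestricted parameters, the optimal exponent is exactly $2$. We apply these results to the parameter-to-solution map of the reduced collocation method.
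\end{abstract}

\section{Introduction}

Many problems in science and engineering require a partial differential equation (PDE) to be solved for a large number of parameter values. The reduced basis method \cite{QMN} and the reduced collocation method \cite{CG} replace the equation by a dense linear system with $d$ unknowns. A neural network that solves this system approximates the parameter-to-solution map. The approximation theory of such maps therefore depends on a question of linear algebra: how large must a network be to multiply or invert $d\times d$ matrices with uniform error $\eps$?

Kutyniok, Petersen, Raslan and Schneider \cite{KPRS} introduced this approach and built ReLU networks whose size is cubic in $d$. Their inversion network has since been used in numerical homogenization \cite{KMP}. Lei, Shi and Zeng \cite{LSZ} obtained a cubic bound with a better dependence on $\eps$ for the activation $\mathrm{ReQU}(y)=\max\{0,y\}^2$. Our starting point is the work of Lei, Lei, Shi and Zeng \cite{LLSZ}, who treated reduced collocation and lowered the ReLU bound to $O(d^3\log^2(1/\eps))$. The closest earlier result is due to Romera and B\'arcena-Petisco \cite{RB}. They reached the exponent $\log_2 7$ for general activations by means of Strassen's algorithm, and asked for the smallest possible network. All these constructions follow an exact multiplication algorithm operation by operation. That method cannot go below the matrix multiplication exponent $\omega$.

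We show that networks can halve the distance between $\omega$ and the trivial lower bound $2$. For every activation with a point of non-zero curvature, and every $0\le\lambda\le\omega/2-1$, matrix multiplication and inversion are uniformly approximated with
\[
\text{depth } d^{\lambda+o(1)}\qquad\text{and}\qquad\text{size } d^{\omega-\lambda+o(1)},
\]
up to logarithms of the accuracy and the condition number (Theorem~\ref{thm:upper}). The smallest of these sizes is $d^{1+\omega/2+o(1)}$. Its exponent is below $2.186$ by \cite{ADV}, and at most $17/8$ by the bound $\omega\le9/4$ of the recent preprint \cite{OAI}. Theorem~\ref{thm:lower} is a converse, in which $\omega$ is replaced by the exponent of matrix multiplication for Boolean circuits. The converse needs a weak bound on the magnitude of the parameters. Without such a bound, sine networks attain the exponent $2$ (Theorem~\ref{thm:sine}).

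The construction stores $\ell$ numbers in the digits of one real number. Encoded suitably, one product of two such numbers performs about $\ell$ products of a fast algorithm, so that $d^\omega/\ell$ operations remain. The difficulty lies in the supremum norm. Storing digits requires rounding, and a continuous network must fail to round on some inputs. We arrange that at most $d^{2+o(1)}$ failures occur at any input, and we run the whole computation inside an erasure code that survives them. The code has $d^{2+o(1)}$ symbols, and writing and reading their digits costs about $d^2\ell$. Balancing the two costs gives the exponent $1+\omega/2$.

Several ingredients are known. Storing numbers in digits is Kronecker substitution, which gives quadratic-time matrix multiplication on integer machines with division \cite[Observation 16]{LZ}. Digit extraction by networks appears in \cite{BMM}, and with periodic activations in \cite{YZ}. Rounding failures are usually removed by taking medians of shifted copies \cite{LSYZ}, but the number of copies grows with the input dimension and would cancel our gain. Computing on tensor products of Reed--Solomon codes is due to Spielman \cite{Spi}; see \cite{ABG} for adversarial faults and \cite{YMA} for Reed--Solomon encodings of bilinear algorithms. The lower bound combines the Borsuk--Ulam argument for nonlinear widths \cite{DHM} with the observation that precision linear in the depth suffices to simulate a network \cite{SS}.

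Section~\ref{sec:main} fixes the setting and states the results. Section~\ref{sec:analysis} contains the proofs, and Section~\ref{sec:concl} records what remains open.

\section{Preliminaries and Main Results}\label{sec:main}

\subsection{Parametric PDE and Reduced Basis Method}

Consider a linear PDE that depends on a parameter $\mu\in\mathcal D\subset\R^p$. Collocation at $N$ points gives a system $A_\mu\mathbf u_\mu=\mathbf r_\mu$. Let the columns of $V\in\R^{N\times d}$, $d\le N$, form a reduced basis, and put $B_\mu=A_\mu V$. The reduced collocation solution is $V\mathbf c_\mu$, where
\begin{equation}\label{eq:ls}
\mathbf c_\mu=(B_\mu^TB_\mu)^{-1}B_\mu^T\mathbf r_\mu .
\end{equation}
As in \cite{LLSZ}, the aim is to approximate $\mu\mapsto\mathbf c_\mu$ uniformly, given a network for the data $(B_\mu,\mathbf r_\mu)$. This requires multiplication, and inversion on the sets
\[
\mathcal A_\kappa=\{A\in\R^{d\times d}:\ \|A\|_2\le1,\ \|A^{-1}\|_2\le\kappa\}.
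\]

We use the following standard description of $\omega\in[2,3]$. For each $\eta>0$, all sufficiently large $a$ and all $q\ge a^{\omega+\eta}$, there are linear maps $U_1,U_2:\R^{a\times a}\to\R^q$ and $U_3:\R^q\to\R^{a\times a}$ with rational entries such that
\begin{equation}\label{eq:bilinear}
XY=U_3(U_1X\odot U_2Y),
\end{equation}
where $\odot$ is the entrywise product. Rational entries are possible because $\omega$ has the same value over $\mathbb Q$ and $\mathbb C$; see \cite[Chapter 15]{BCS}. The $c$-th tensor powers of these maps multiply matrices of order $a^c$, also when their entries are polynomials.

Let $\mathrm{Bit}(m)$ be the least number of gates of a Boolean circuit, with fan-in two, that computes the integer product of two matrices in $\{0,1\}^{m\times m}$. Let $\wb$ be the infimum of all $w$ with $\mathrm{Bit}(m)=O(m^w)$. Running \eqref{eq:bilinear} recursively on integers shows that $2\le\wb\le\omega$. We know of no upper bound on $\wb$ better than those on $\omega$.

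\subsection{Assumptions and Main Results}

Logarithms are to base $2$. Matrices are read as vectors when they enter or leave a network.

\begin{definition}
Let $\varrho:\R\to\R$. A $\varrho$-network is a sequence $\Phi=((W_1,\mathbf b_1),\dots,(W_L,\mathbf b_L))$ of matrices and vectors. Its realization is
\[
R(\Phi)(x_0)=W_Lx_{L-1}+\mathbf b_L,\qquad x_j=\varrho(W_jx_{j-1}+\mathbf b_j)\quad(1\le j<L).
\]
Its depth is $L(\Phi)=L$, and its size $M(\Phi)$ is the number of non-zero parameters. We write $\Lambda(\Phi)$ for the maximum of $2$ and the absolute values of the parameters.
\end{definition}

This is the layered model of \cite{KPRS,LSZ,LLSZ}. The first assumption below is used for the upper bounds and the second for the lower bound.

\begin{assumption}\label{as:smooth}
The function $\varrho$ is of class $C^3$ near a point $y_0$, and $\varrho''(y_0)\ne0$.
\end{assumption}

\begin{assumption}\label{as:comp}
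The function $\varrho$ is Lipschitz on $\R$. For every $s\ge2$, a Boolean circuit with $O(s\log^{O(1)}s)$ gates computes $\varrho(y)$ within $2^{-s}$ for all $y\in2^{-s}\Z$ with $|y|\le2^s$.
\end{assumption}

\begin{remark}
Both assumptions hold for tanh, the logistic function, softplus, SiLU, ELU and the sine. Indeed, after the usual argument reduction, elementary functions can be evaluated in quasi-linear time \cite{Bre}, and a Turing machine running in time $T$ has circuits of size $O(T\log T)$ \cite{PF}. Assumption~\ref{as:smooth} also holds for GELU, ReQU and $y^2$. Assumption~\ref{as:comp} also holds for ReLU.
\end{remark}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:smooth} hold and let $\eta>0$. There is a constant $C=C(\varrho,\eta)$ such that the following holds for all $d\ge2$, $\eps\in(0,1/4)$, $\kappa\ge2$ and $0\le\lambda\le\omega/2-1$.
\begin{enumerate}
\item There is a $\varrho$-network $\Phi$ with $\log\Lambda(\Phi)\le C\log^4(d/\eps)$ and
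\begin{gather*}
\sup_{A,B\in[-1,1]^{d\times d}}\|AB-R(\Phi)(A,B)\|_2\le\eps,\\
L(\Phi)\le Cd^{\lambda+\eta}\log(1/\eps),\qquad M(\Phi)\le Cd^{\omega-\lambda+\eta}\log^2(1/\eps).
\end{gather*}
\item There is a $\varrho$-network $\Phi$ with $\log\Lambda(\Phi)\le C\log^4(d\kappa/\eps)$ and
\begin{gather*}
\sup_{A\in\mathcal A_\kappa}\|A^{-1}-R(\Phi)(A)\|_2\le\eps,\\
L(\Phi)\le Cd^{\lambda+\eta}\big(\log(1/\eps)+\log^2\kappa\big),\qquad
M(\Phi)\le Cd^{\omega-\lambda+\eta}\big(\log^2(1/\eps)+\log^3\kappa\big).
\end{gather*}
\end{enumerate}
For $\lambda=\omega/2-1$, the exponent of $d$ in both size bounds is $1+\omega/2+\eta$.
\end{theorem}

For $\varrho(y)=y^2$, a network is a fixed sequence of additions and multiplications, with no comparison or rounding. Such a program needs $d^{\omega-o(1)}$ operations to compute $AB$ exactly. By Theorem~\ref{thm:upper}, it needs only $d^{1+\omega/2+o(1)}$ operations to reach any inverse-polynomial accuracy on the whole cube.

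\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:comp} hold and let $d\ge3$. Suppose that a $\varrho$-network approximates multiplication on $[-1,1]^{d\times d}$, or inversion on $\mathcal A_3$, with uniform error at most $d^{-3}$. Then its size $M$, depth $L$ and parameter bound $\Lambda$ satisfy
\[
M\ge d^2L\qquad\text{and}\qquad C\,ML\log^C(M\Lambda)\ge\mathrm{Bit}(\lfloor d/3\rfloor),
\]
where $C$ depends only on $\varrho$.
\end{theorem}

Consider families of such networks, one for each $d$, with $M=O(d^\tau)$ and $\log\Lambda=d^{o(1)}$. If $L=O(d^\lambda)$, the second inequality gives $\tau\ge\wb-\lambda$. The first shows that we may always take $\lambda=\tau-2$. Hence, under both assumptions, the infimum $\tau(\varrho)$ of the attainable exponents satisfies, for either problem,
\begin{equation}\label{eq:law}
1+\frac{\wb}{2}\ \le\ \tau(\varrho)\ \le\ 1+\frac{\omega}{2}.
\end{equation}
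Lowering the size exponent of Theorem~\ref{thm:upper} at any depth would thus prove $\wb<\omega$. The optimality is conditional in this sense. By Theorem~\ref{thm:upper}, an unconditional bound $\tau(\varrho)>2$ would prove $\omega>2$.

\begin{theorem}\label{thm:sine}
Let $\varrho=\sin$. If the bounds on $\Lambda(\Phi)$ are dropped, both parts of Theorem~\ref{thm:upper} hold with $d^{\eta}$ in place of $d^{\lambda+\eta}$ and $d^{2+\eta}$ in place of $d^{\omega-\lambda+\eta}$. The exponent $2$ cannot be lowered.
\end{theorem}

Finally, we return to the parametric map \eqref{eq:ls}.

\begin{theorem}\label{thm:pde}
Let Assumption~\ref{as:smooth} hold, and let $\eta>0$, $\eps\in(0,1/4)$ and $\kappa\ge2$. Suppose that, for all $\mu\in\mathcal D$, the singular values of $B_\mu$ lie in $[1/\kappa,1]$ and $\|\mathbf r_\mu\|_2\le1$. Suppose also that a $\varrho$-network $\Phi^{\mathrm{data}}$ approximates $B_\mu$ and $\mathbf r_\mu$ within $\eps/(32\kappa^3)$ in $\|\cdot\|_2$, uniformly on $\mathcal D$. Then there is a $\varrho$-network $\Phi$ with
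\[
\sup_{\mu\in\mathcal D}\|\mathbf c_\mu-R(\Phi)(\mu)\|_2\le\eps,\qquad
M(\Phi)\le C(\varrho,\eta)\Big(M(\Phi^{\mathrm{data}})+Nd^{\omega/2+\eta}\log^3(N\kappa/\eps)\Big).
\]
\end{theorem}

The term $Nd^{\omega/2+\eta}$ takes the place of $Nd^2+d^3$ in the ReLU bound of \cite[Theorem 1]{LLSZ}. The statement is of most interest when $\kappa$ grows with the discretization. For bounded $\kappa$ and a single right-hand side, an iteration with matrix-vector products is cheaper than forming the inverse.

\section{Theoretic Analysis}\label{sec:analysis}

We first collect the operations that a smooth activation provides. We then develop a way of computing that tolerates rounding failures, apply it to multiplication and inversion, and finish with the lower bound. Implied constants depend only on $\varrho$ and $\eta$.

\subsection{Basic Definitions and Estimates}

\begin{lemma}\label{lem:P}
Under Assumption~\ref{as:smooth}, a $\varrho$-network with two hidden layers of two neurons realizes an even $C^3$ function $P:[-1,1]\to[0,1]$ such that
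\[
P(0)=0,\qquad P(1)=1,\qquad P'(0)=P'(1)=0,\qquad P''(0)>0,
\]
and $P$ has a fixed point $y_*\in[1/3,2/3]$ with $P'(y_*)\ge3/2$.
\end{lemma}

\begin{proof}
For small $r>0$ put
\[
g(y)=\frac{\varrho(y_0+ry)+\varrho(y_0-ry)-2\varrho(y_0)}{\varrho(y_0+r)+\varrho(y_0-r)-2\varrho(y_0)},\qquad P(y)=1-g(1-g(y)).
\]
As $r\to0$, we have $g\to y^2$ in $C^2[-1,1]$. Thus $g$ is even and convex, with $g(0)=0$ and $g(1)=1$, and it maps $[-1,1]$ onto $[0,1]$. This gives the range of $P$ and its values and first derivatives at $0$ and $1$. Moreover, $P\to2y^2-y^4$ in $C^2$. The limit has second derivative $4$ at $0$, and slope $(\sqrt5-1)^2>3/2$ at its fixed point $(\sqrt5-1)/2$. A sufficiently small $r$ therefore works.
\end{proof}

We shall build $P$-networks whose neurons only receive values in $[-1,1]$. Converting them to $\varrho$-networks multiplies size and depth by constants, and $\Lambda$ by $O(M)$. The function $P$ provides three operations.

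\emph{Identity.} Let $\mathcal I=[-y_*,1-y_*]\supset[-1/3,1/3]$ and $\iota(y)=P(y_*+y/P'(y_*))-y_*$. Then
\begin{equation}\label{eq:iota}
\iota(y)\in\mathcal I\quad\text{and}\quad|\iota(y)-y|\le Cy^2\qquad\text{for }y\in\tfrac32\mathcal I.
\end{equation}

\emph{Product.} Let $\mul(y,w)=(P(y+w)-P(y-w))/(2P''(0))$. This function vanishes on both axes, and its mixed derivative is $1+O(|y|+|w|)$. Hence
\begin{equation}\label{eq:mul}
\mul(y,w)=yw\big(1+O(|y|+|w|)\big)\qquad\text{for }|y|+|w|\le1.
\end{equation}

\emph{Cleaning a bit.} For $e\in\{0,1\}$ we have $|P(y)-e|\le C|y-e|^2$. So there is $\eps_0>0$ such that $O(\log\log(1/h))$ iterations of $P$ bring every $y\in[-1,1]$ with $|y-e|\le\eps_0$ within $h$ of $e$. For every $y\in[-1,1]$, the iterates lie in $[0,1]$.

By \eqref{eq:iota}, the map $y\mapsto\iota(hy)/h$ with $h=2^{-Cs}$ \emph{carries} a number $|y|\le2^s$ through up to $2^s$ layers, with total error $2^{-s}$ and $O(1)$ parameters per layer. Each value passed between two subnetworks below is an affine function of a bounded number of neurons, if necessary after one carrying layer. Sizes therefore add under composition, up to one overall constant factor.

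Write $\sigma(y)=\max\{0,y\}$ and $\ramp(y)=\sigma(y)-\sigma(y-1)$. An \emph{auxiliary network} is a layered network in which each hidden neuron applies the identity, $\sigma$ or $\sin$. The next lemma handles all computations that need only moderate precision.

\begin{lemma}\label{lem:aux}
Let an auxiliary network have depth $D$ and size $M$, and let $M$, the parameters and the inputs be bounded by $H\ge2$. For every $s\ge D\log H$, it is approximated within $2^{-s}$ in each output by a $P$-network of size $O(Ms)$ and depth $O(Ds)$ with parameters $2^{O(s)}$.
\end{lemma}

\begin{proof}
All values in the network are $2^{O(s)}$, and errors at the neurons are amplified by at most $2^{O(s)}$. It suffices to approximate the three activations within $O(2^{-s'})$ on $[-2^{s'},2^{s'}]$, for a suitable $s'=O(s)$, with bounded width and a common depth $O(s')$. The identity is carried.

For $\sigma$, start from $w=2^{-s'}y$ and iterate the odd map $w\mapsto(3w-w^3)/2$, which preserves $[0,1]$. It multiplies $|w|$ by at least $11/8$ while $|w|\le1/2$, and afterwards multiplies $1-|w|$ by at most $3/4$. If $|y|\ge2^{-s'}$, then $O(s')$ steps give $|w-\operatorname{sgn}y|\le2^{-2s'}$. In all cases $y(1+w)/2$ is then within $2^{-s'}$ of $\sigma(y)$.

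For the sine, put $\theta=y-\pi/2$. Applying $w\mapsto2w^2-1$ to $\cos(2^{-m}\theta)$ a total of $m$ times gives $\sin y$. This map is $4$-Lipschitz on $[-1,1]$. Starting from $1-4^{-m}\theta^2/2$ instead therefore causes an error of at most $4^{-m}\theta^4$, and $m=O(s')$ suffices.

Both iterations have $O(s')$ steps, stay in $[-1,1]$ and are Lipschitz on $[-2,2]$. We may therefore replace each product in them by $\mul(hy,hw)/h^2$, with $h=2^{-Cs'}$.
\end{proof}

The cost of Lemma~\ref{lem:aux} is proportional to the number of digits. For long numbers we avoid this cost by keeping them very small.

A \emph{circuit} is a layered computation on inputs $e\in[0,1]^m$ and the constant $1$. Each node is a linear combination of nodes of the preceding layer, or a product of two of them. Its size is the number of edges. The inputs and the constant have degree $1$, a combination has the largest degree of its terms, and degrees add in a product. We call $e'\in[0,1]^m$ a \emph{completion} of $e$ if $e'_i=e_i$ whenever $e_i\in\{0,1\}$.

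\begin{lemma}\label{lem:circuit}
Let a circuit have size $M$, depth $D$ and degree at most $\Delta$. Let $H\ge2$ bound all its nodes on $[0,1]^m$, and the sum of the absolute coefficients of each combination. For $0<h\le(CH)^{-2D-6}$, there is a $P$-network of size $O(M\log\log(1/h))$ and depth $O(D+\log\log(1/h))$, with parameters $O(H)$, that has the following property. If its input lies in $[-1,1]^m$ and is within $\eps_0$ of some $e\in[0,1]^m$ in each coordinate, then there is a completion $e'$ of $e$ such that, for each output node $z$, the network returns $h^\Delta\tilde z$ with $|\tilde z-z(e')|\le\sqrt h$.
\end{lemma}

\begin{proof}
Clean all inputs. The result is within $h$ of a completion $e'$. Multiply it by $h$. We represent each node $z$ by a value $h^{\deg z}\tilde z$. For a product, apply $\mul$. For a combination, multiply the coefficient of each term $z'$ by $h^{\deg z-\deg z'}\le1$ and apply $\iota$ to the sum.

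Let $E_j$ be the largest error $|\tilde z-z(e')|$ in layer $j$. While $E_j\le1$, \eqref{eq:iota} and \eqref{eq:mul} give $E_{j+1}\le3HE_j+CH^3h$. Since $E_0\le h$, we get $E_D\le(CH)^{D+3}h\le\sqrt h$. Finally, multiply each output by $h^{\Delta-\deg z}$.
\end{proof}

From now on $\beta=2^b$ is a sufficiently large power of two. For a polynomial $k=\sum_ik_it^i$ we write $\|k\|=\max_i|k_i|$. An integer polynomial $k$ is stored as the real number $k(1/\beta)$. For $0\le\nu<b$ put
\[
\bit_\nu(y)=\ramp\big(-\beta^2\sin(2^{-\nu}\pi y)\big).
\]
We have $|\sin(2^{-\nu}\pi y)|\ge2^{-\nu}|\sin\pi y|$, and for $y\notin\Z$ the sine on the left is negative exactly when $\lfloor2^{-\nu}y\rfloor$ is odd. Thus
\begin{equation}\label{eq:bits}
0\le y<\beta,\ \ |\sin\pi y|>1/\beta\quad\Longrightarrow\quad\bit_\nu(y)\in\{0,1\},\ \ \sum_\nu2^\nu\bit_\nu(y)=\lfloor y\rfloor .
\end{equation}

The next lemma reads the coefficients of a stored polynomial at almost linear cost. Its outputs stay bounded even when the input stores no polynomial.

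\begin{lemma}\label{lem:read}
Let $2\le\ell\le\beta$ be a power of two and let $0<h_0\le\beta^{-\ell-5}$. There is a $P$-network, with one input $h_0\tilde u\in\mathcal I$, that works in rounds $i=0,\dots,\ell-1$ and produces a number $|y_i|\le\beta^6$ in round $i$. It needs $O(\log(1/h_0)+\ell b\log\ell)$ layers, and idle layers may be inserted. If its total depth is $L\le\beta$, then its size is $O(L\log\ell+\ell b^2)$, its parameters are $\beta^{O(1)}$, and
\[
|y_i-k_i|\le1/4\qquad(0\le i<\ell)
\]
whenever $|\tilde u-k(1/\beta)|\le\beta^{-\ell-3}$ for some $k\in\Z[t]$ with $\deg k<\ell$ and $\|k\|\le\beta/8$.
\end{lemma}

\begin{proof}
We use wires $j=0,\dots,\log\ell$. In round $i$, let $i_j$ be the largest multiple of $2^j$ not exceeding $i$. We write the value on wire $j$ as $s_j\tilde u^{(j)}$, where
\[
s_j=\beta^{\,i_j-2^j-5},
\]
and call $\tilde u^{(j)}$ its content. A wire that is not in use passes through $\iota$. Round $i$ has three parts.
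\begin{enumerate}
\item For each $j$ such that $2^j$ divides $i$, in decreasing order, overwrite wire $j$ by a copy of wire $j+1$ and amplify it by $s_j/s_{j+1}\in[1,\beta^{2^{j+1}}]$. Amplification uses layers $y\mapsto\iota(\alpha y)$ with $1\le\alpha\le3/2$. The top wire is filled only in round $0$, by amplifying the input.
\item Let $y_i$ be $\beta^6$ times the value on wire $0$, so that $y_i=\beta^i\tilde u^{(0)}$.
\item Approximate the numbers $(1-1/\beta)\bit_\nu(y_i+(\beta+1)/2)$ within $1/\beta$ by Lemma~\ref{lem:aux}. Clean them to accuracy $\beta^{-\ell-5}$, obtaining $e_\nu\in[0,1]$. Put $\tilde k_i=\sum_\nu2^\nu e_\nu-\beta/2$. For each $j$, subtract $s_j\beta^{-i}\tilde k_i$ from wire $j$ and apply $\iota$.
\end{enumerate}
Each wire $j$ below the top is refilled $\ell/2^j$ times, at a cost of $O(2^jb)$ layers each. Part 3 has depth $O(b)$ and size $O(b^2)$. This gives the complexity bounds. The subtracted amounts are at most $\beta^{-5}\le1/6$. By \eqref{eq:iota}, all wires therefore stay in $\mathcal I$ for every input, and $|y_i|\le\beta^6$.

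Now let $\tilde u$ and $k$ be as in the statement, and put $u_i=\sum_{m\ge i}k_m\beta^{-m}$. The intended content of each wire is $u_i$ before the subtraction in round $i$, and $u_{i+1}$ after it. We show by induction over the layers that the content of wire $j$ has error at most $\beta^{-i_j-2^j-1}$.

While this holds, $|\tilde u^{(j)}|\le\beta^{1-i_j}$. By \eqref{eq:iota}, one layer on wire $j$, at any scale up to $s_j$, adds an error of at most
\begin{equation}\label{eq:step}
Cs_j\beta^{2-2i_j}=C\beta^{-i_j-2^j-3}.
\end{equation}
Also $|y_i-k_i|\le\beta^{-2}+|\beta^iu_i-k_i|\le\beta^{-2}+1/7\le1/4$. By \eqref{eq:bits}, it follows that $|\tilde k_i-k_i|\le\beta^{-\ell-4}$. The error of the subtraction, like that of the input, is thus bounded by \eqref{eq:step} too.

The present content of wire $j$ came from the input through the wires $j'>j$. It stayed on wire $j'$ only during rounds between $i_{j'}$ and $i$. Dyadic intervals are nested, so $i_{j'}+2^{j'}\ge i_j+2^j$. Hence \eqref{eq:step} bounds the error added at every layer of this history. The total is at most $C(L+1)\beta^{-i_j-2^j-3}$. Since $L\le\beta$ and $\beta$ is large, this closes the induction.
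\end{proof}

\subsection{Computing with Erasures}

Let the input be $x\in[-1,1]^n$. We build an auxiliary network, called the \emph{controller}, together with a circuit. The controller computes the inputs $e(x)\in[0,1]^m$ of the circuit. It also computes \emph{flags} $\phi(x)\in[0,1]$, which indicate the nodes that can be trusted. No information flows back from the circuit to the controller. The \emph{conjunction} of numbers $\phi_i\in[0,1]$ is $\sigma(1-\sum_i(1-\phi_i))$. It equals $1$ if all $\phi_i$ do, and it is positive only if all $\phi_i$ are.

\begin{definition}
A register is a pair of a circuit node $z$ and a flag $\phi$. It holds $v:[-1,1]^n\to\R[t]$ with error $\theta$ if, for each $x$ with $\phi(x)>0$, there is $k\in\Z[t]$ such that $\|k-v(x)\|\le\theta$ and
\[
z(e')=k(1/\beta)\qquad\text{for every completion $e'$ of $e(x)$}.
\]
The register is erased at $x$ if $\phi(x)<1$.
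\end{definition}

Decisions are taken through \emph{tests}. A test is a quantity $\psi(x)=\sin\pi(f(x)+\xi)$ or $\psi(x)=f(x)-\xi$, where $f$ has already been computed by the controller and the shift $\xi\in[1/3,2/3]$ belongs to this test alone. Its \emph{guard} is $\ramp(\beta|\psi|-1)$, which is positive only if $|\psi|>1/\beta$. The test is \emph{critical} at $x$ if $|\psi(x)|<2/\beta$. Otherwise its guard equals $1$. We use four operations on registers.

\emph{Loading.} Let the controller compute the coefficients $v_i$ of a polynomial $v$ with $\|v\|\le\beta/8$. Put $y_i=v_i+\beta/2+\xi_i$ and use the tests $\sin\pi y_i$. Introduce the circuit inputs $e_{i\nu}=\bit_\nu(y_i)$ and the node
\[
z=\sum_i\beta^{-i}\Big(\sum_\nu2^\nu e_{i\nu}-\beta/2\Big).
\]
The flag is the conjunction of the guards. By \eqref{eq:bits}, this register holds $v$ with error $1$. It is erased only if one of its tests is critical.

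\emph{Integer combinations and products.} Apply the operation to the nodes and take the conjunction of the flags. The map $k\mapsto k(1/\beta)$ is a ring homomorphism, so the integer polynomials undergo the same operation. The result is erased only if an operand is erased.

\emph{Selection.} Suppose that a bounded number of candidates $(z_i,\phi_i)$ all hold $v$ with error $\theta$. Use the tests $\psi_i=\phi_i-\xi_i$ and put
\[
\alpha_i=\ramp(\beta\psi_i),\qquad e_i=\sigma\Big(\alpha_i-\sum_{j<i}\alpha_j\Big),\qquad z=\sum_ie_iz_i,
\]
where the $e_i$ are new circuit inputs. The flag is the conjunction of the guards and of $\ramp(\sum_i\alpha_i)$. If it is positive, the $\alpha_i$ lie in $\{0,1\}$ and are not all zero. Then exactly one $e_i$ equals $1$, the others vanish, and the chosen candidate has $\phi_i>0$. So the result holds $v$ with error $\theta$. It is erased only if all candidates are erased or one of its own tests is critical.

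\begin{lemma}\label{lem:tests}
Suppose that the controller contains $T\le\sqrt\beta/18$ tests and that, for all shifts, each test is $\beta^{D}$-Lipschitz in $x$ for the maximum norm, where $D\in\mathbb N$. Then the shifts can be chosen so that at every $x\in[-1,1]^n$ at most $F=2(D+2)n$ tests are critical.
\end{lemma}

\begin{proof}
Draw the shifts independently and uniformly, and list the tests in the order of computation. At a fixed point $x'$, conditionally on the earlier shifts, a test satisfies $|\psi(x')|<3/\beta$ with probability at most $18/\beta$. The probability that $F+1$ tests do so is therefore at most $(18T/\beta)^{F+1}\le\beta^{-(F+1)/2}$.

The cube has a $\beta^{-D-1}$-net with at most $\beta^{(D+2)n}=\beta^{F/2}$ points. With positive probability, the above event occurs at none of them. A test that is critical at $x$ satisfies $|\psi(x')|<3/\beta$ at the nearest net point $x'$, and the claim follows.
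\end{proof}

Let $\mathcal R_m\subset\R^{4m}$ be the Reed--Solomon code formed by the values at $1,\dots,4m$ of the polynomials of degree less than $2m$. Any half of the coordinates of a codeword determine the others by rational linear formulas. Let $E_m:\R^m\to\mathcal R_m$ extend $m$ values by interpolation with degree less than $m$, and let $\Pi_m$ keep the first $m$ coordinates. Then
\begin{equation}\label{eq:RS}
\Pi_mE_m=I,\qquad E_mw\odot E_mw'\in\mathcal R_m .
\end{equation}

Consider an array of registers indexed by $\prod_{j=1}^c\{1,\dots,4m_j\}$, where the $m_j$ are bounded by a constant. We call it \emph{coded} if, for every $x$ and every power of $t$, the held coefficients along each line in direction $j$ form a codeword of $\mathcal R_{m_j}$.

A \emph{repair} of a coded array has steps $j=1,\dots,c$. In step $j$, each register is replaced by a selection. There is one candidate for each subset containing half of its line in direction $j$, namely the linear formula that recovers the register from this subset. All formulas are multiplied by a common denominator. Each step thus multiplies the held array by a fixed positive integer and the error by at most a constant. The selections contain tests, so a repair can itself create erasures.

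\begin{lemma}\label{lem:repair}
Fix $x$. Suppose that the fraction of erased registers in a coded array is less than $4^{-c}$, and that $f$ of the tests in its repair are critical. Then at most $4^cf$ registers are erased after the repair.
\end{lemma}

\begin{proof}
For $c=0$ there is one register, and it is not erased. For $c\ge1$, cut the array into slices by fixing the last index. Call a slice light if its erased fraction is less than $4^{-(c-1)}$. Fewer than a quarter of the slices are not light. The first $c-1$ steps repair the slices separately. If these steps contain $f'$ critical tests, then by induction they leave at most $4^{c-1}f'$ erasures in the light slices.

After step $c$, a register is erased only if its selection has a critical test, or more than half of its line in direction $c$ was erased. In the second case, erasures in light slices made up more than a quarter of that line. Such lines contain at most $4^cf'$ registers. The total is at most $4^cf'+(f-f')\le4^cf$.
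\end{proof}

For single real numbers, selection needs no tests. Say that a pair $(y,\phi)$ holds $v\in\R$ with error $\theta$ if $|y-v|\le\theta$ whenever $\phi>0$. Given such candidates $(y_i,\phi_i)$, with $|v|+\theta\le\beta$, put
\begin{equation}\label{eq:soft}
y=\max_i\min\{y_i,\ \beta(4\phi_i-1)\},\qquad\phi=\sigma\big(2\max_i\phi_i-1\big).
\end{equation}
Each term of the first maximum is at most $v+\theta$. If $\phi>0$, some $\phi_i$ exceeds $1/2$, and its term equals $y_i\ge v-\theta$. Thus $(y,\phi)$ holds $v$ with error $\theta$, and $\phi=1$ as soon as one $\phi_i=1$. For a repair that uses \eqref{eq:soft}, the proof of Lemma~\ref{lem:repair} applies with $f=0$, and no erasure remains.

\subsection{Neural Network Approximation of Matrix Multiplication}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 1]
It suffices to prove the bounds with $4\eta$ in place of $\eta$. The input is $x=(A,B)$, so $n=2d^2$.

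\medskip\noindent\emph{Step 1: parameters.}
Fix $a$ and $q$ as in \eqref{eq:bilinear}, with $a^\eta\ge32$ and $a^{\omega+\eta}\le q\le a^{\omega+2\eta}$. Padding with zeros changes $d$ by at most a constant factor, so we may assume that $d=a^{c_0}$ with $c_0$ sufficiently large. Put
\[
c'=\lfloor c_0\lambda/\omega\rfloor,\qquad c=c_0-c',\qquad r=q^{c'},
\]
and let $\ell$ be the power of two with $4r<\ell\le8r$. Since $\lambda/\omega\le1/2$ and $\omega-\lambda\ge2$, we have $c\asymp\log d$ and
\begin{equation}\label{eq:params}
\ell\le8d^{\lambda+\eta},\qquad32^cd^2\le q^c\le q\,d^{\omega-\lambda+2\eta},\qquad32^c\le d^\eta .
\end{equation}
Let $c_1$ be the least nonnegative integer with $q^{c_1}a^{2(c-c_1)}\ge8^cn$. Then $1\le c_1\le c$, and by minimality
\begin{equation}\label{eq:K}
32^cn\le K:=(4q)^{c_1}(4a^2)^{c-c_1}\le32^cqn .
\end{equation}

\medskip\noindent\emph{Step 2: blocks become polynomials.}
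Let $\zeta=\exp(2\pi\mathrm i/(2r+1))$. For $w\in\R^r$, let $p_w$ be the polynomial of degree at most $2r$ with $p_w(1)=0$ and $p_w(\zeta^{\pm j})=w_j$ for $1\le j\le r$. By Fourier inversion, its coefficients are real and $\|p_w\|\le\max_j|w_j|$.

Cut $A$ and $B$ into blocks of order $a^{c'}$. Replace each block $X$ of $A$ by $p_w$ with $w=U_1^{\otimes c'}X$, and each block $Y$ of $B$ by $p_{w'}$ with $w'=U_2^{\otimes c'}Y$. This gives matrices $\mathbf A,\mathbf B$ of order $a^c$ over $\R[t]$. Their coefficients are computed from $x$ by one linear map with $O(d^2\ell)$ non-zero entries, each of magnitude $2^{O(c)}$.

Write $\mathbf C=\mathbf A\mathbf B=\sum_{i<\ell}\mathbf C_it^i$. Since $(p_wp_{w'})(\zeta^j)=w_jw'_j$ is real, \eqref{eq:bilinear} gives
\begin{equation}\label{eq:recover}
AB=\sum_{i<\ell}\mathbf C_i\otimes Z_i,\qquad Z_i=U_3^{\otimes c'}\big((\operatorname{Re}\zeta^{ij})_{1\le j\le r}\big).
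\end{equation}
The $Z_i$ are fixed matrices with entries $2^{O(c)}$.

\medskip\noindent\emph{Step 3: the coded product.}
View $\mathbf A$ and $\mathbf B$ as arrays with $c$ directions of length $a^2$. Let $S\ge1$ be a scale, to be fixed in Step 4. Perform the following operations. Each rational map applied to registers is first multiplied by a common denominator.
\begin{enumerate}
\item In the controller, apply $E_qU_1$ to $\mathbf A$ along the directions $j\le c_1$, and $E_{a^2}$ along the others. Multiply by $S$ and load the $K$ resulting polynomials. Do the same for $\mathbf B$, with $U_2$ in place of $U_1$.
\item For each $j>c_1$ in turn, apply $E_qU_1\Pi_{a^2}$ to the first array and $E_qU_2\Pi_{a^2}$ to the second along direction $j$, and repair both.
\item Multiply the two arrays entrywise, and repair.
\item For each $j>c_1$ in turn, apply $E_{a^2}U_3\Pi_q$ along direction $j$, and repair.
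\end{enumerate}
The arrays multiplied in operation 3 hold multiples of $(E_qU_1)^{\otimes c}\mathbf A$ and $(E_qU_2)^{\otimes c}\mathbf B$. By \eqref{eq:RS}, every array that occurs is coded. Each has between $K$ and $(4q)^c$ registers. The integer polynomials have degree at most $2r$ before the product, and less than $\ell$ after it. By \eqref{eq:bilinear} and \eqref{eq:RS}, the final array of $K$ registers holds $\gamma\mathbf Y$, where $\gamma\ge S^2$ is a known number and
\begin{equation}\label{eq:Y}
\mathbf C=\big((U_3\Pi_q)^{\otimes c_1}\otimes\Pi_{a^2}^{\otimes(c-c_1)}\big)\mathbf Y .
\end{equation}

For each $i<\ell$ we define an auxiliary network, the $i$-th \emph{decoder}. For each final register it receives the flag and a number. This number is within $2$ of the coefficient $k_i$ of the register if the flag is positive, and is arbitrary otherwise. The decoder repairs this array of numbers using \eqref{eq:soft}. It then applies the map in \eqref{eq:Y}, takes the Kronecker product with $Z_i$, and divides by the accumulated scale. It has depth $O(c)$ and size $O(cK)$.

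\medskip\noindent\emph{Step 4: magnitudes and errors.}
The loaded polynomials have norm $2^{O(c)}S$ and error $1$. There are $O(c^2)$ linear steps and repair steps, including those of a decoder. Each multiplies norms and errors by at most a constant. The single product turns a norm bound $H$ and an error $\theta$ into $\ell H^2$ and $\ell(2H\theta+\theta^2)$.

Hence there is $\Gamma=2^{O(c^2)}$, independent of $S$ and $\beta$, with the following property. Before the last division, every error is at most $\Gamma S$, and every norm plus its error is at most $\Gamma S^2$. Choose
\[
S=\lceil2d\ell\Gamma/\eps\rceil,\qquad b=c^2+2\lceil\log(8\Gamma S^2)\rceil=O\big(c^2+\log(1/\eps)\big).
\]
Then $\Gamma S^2\le\sqrt\beta/8$, so the magnitude conditions for loading, for \eqref{eq:soft} and for Lemma~\ref{lem:read} hold. If a decoder leaves no erasure, it returns $\mathbf C_i\otimes Z_i$ with entrywise error at most $\Gamma/S$. By \eqref{eq:recover}, the sum of the decoder outputs is then within $d\ell\Gamma/S\le\eps/2$ of $AB$ in $\|\cdot\|_2$.

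\medskip\noindent\emph{Step 5: erasures.}
The controller and the circuit have depth $O(c^2)$. The initial linear maps and the loads have size $O(K\ell b)$, and the other operations have size $O(c^2(4q)^c)$. Including the identity nodes that pass values on, both have size at most
\[
M_0=O\big(c^4(K\ell b+(4q)^c)\big).
\]
There are $T=2^{O(c)}$ tests. Since $b\ge c^2$ and $c$ is large, $M_0\le\beta$ and $T\le\sqrt\beta/18$. The parameters of the controller are $\beta^{O(1)}$, so each test is $\beta^{O(c^2)}$-Lipschitz. By Lemma~\ref{lem:tests}, we can fix the shifts so that at most $F=O(c^2n)$ tests are critical at any $x$.

Fix $x$. We claim that an array has at most $4^cF$ erasures after loading and after each repair. This is clear after loading. A linear map along one direction turns each erasure into at most $4q$ erasures, and the product at most adds the erasures of its two factors. By \eqref{eq:K}, the erased fraction before the next repair is at most
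\[
\frac{4q\cdot4^cF}{32^cn}=O(c^28^{-c})<4^{-c}.
\]
Lemma~\ref{lem:repair} now proves the claim by induction. The same bound applies to the inputs of the decoders, which therefore leave no erasure. The conclusion of Step 4 thus holds at every $x$.

\medskip\noindent\emph{Step 6: the network.}
Let $s=Cc^2b$ with $C$ large. First, approximate the controller within $2^{-s}$ by Lemma~\ref{lem:aux}. We multiply $e(x)$ by $1-2^{-s}$ beforehand, so that its approximation lies in $[-1,1]^m$.

Next, evaluate the circuit by Lemma~\ref{lem:circuit}. A selection raises the degree by one, and the product in operation 3 doubles it once. Thus $\Delta=O(c^2)$. On the whole cube $[0,1]^m$, the loaded nodes are bounded by $\beta$. Each combination or selection multiplies this bound by a constant, and the product squares it once. So we may take $H=\beta^{O(1)}$ and $h=\beta^{-C(\ell+c^2)}$. For each final register we obtain a value $h^\Delta\tilde z\in\mathcal I$. If the exact flag is positive, the definition of a register gives $|\tilde z-k(1/\beta)|\le\sqrt h\le\beta^{-\ell-3}$.

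Finally, feed these values to $K$ parallel copies of the network of Lemma~\ref{lem:read}, with $h_0=h^\Delta$. In round $i$, let the copies idle while the $i$-th decoder, approximated within $2^{-s}$ by Lemma~\ref{lem:aux}, processes their numbers $y_i$. That lemma applies because $|y_i|\le\beta^6$ also for erased registers. Add the output to a running sum in $\R^{d\times d}$ and discard the $y_i$. The $K$ flags and the running sum are carried with error $2^{-s}$.

The exact decoders, applied to the computed $y_i$ and the exact flags, give $AB$ within $\eps/2$. They are $\beta^{O(c)}$-Lipschitz. The remaining approximations therefore add an error of at most $d\ell\beta^{O(c)}2^{-s}\le\eps/2$.

It remains to count. The controller needs $O(c^2s)$ layers, each decoder needs $O(cs)$, and $\log(1/h_0)=O(c^2(\ell+c^2)b)$. The total depth is $L=O(c^4\ell b)$, which is at most $\beta$ as Lemma~\ref{lem:read} requires. The controller and the circuit have size $O(M_0s)$. The reading networks and the carried values have size $O(K(cL+\ell b^2))$, and the decoders have size $O(\ell cKs)$. The total size is
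\[
O\big(c^6(K\ell+(4q)^c)\,b^2\big).
\]
By \eqref{eq:params} and \eqref{eq:K}, $K\ell=O(d^{2+\lambda+2\eta})$ and $(4q)^c=O(d^{\omega-\lambda+3\eta})$. Since $2+\lambda\le\omega-\lambda$, the size and depth bounds follow. All parameters are $2^{O(s)}$, and $s=O(\log^4(d/\eps))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sine} for multiplication]
One sine neuron with a large weight can read a single coefficient without reading the preceding ones. We modify the proof above so that only one coefficient is needed.

Take $a$ with $a^\eta\ge64$, assume that $d=a^c$ with $c$ large, and put $q=16a^2$ and $\ell=(2a)^c$. Embed $\R^{a\times a}$ in $\R^q$ by adding zeros, and number rows and columns from $0$ to $a-1$. Load the entries of $SE_q^{\otimes c}A$ and $SE_q^{\otimes c}B$ as constant polynomials. All arrays will have $K=(4q)^c=64^cd^2\ge32^cn$ registers.

For $j=1,\dots,c$, put $t_j=t^{(2a)^{j-1}}$. Along direction $j$ apply $\Pi_q$, then the map
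\[
X\mapsto\Big(\sum_{u}X_{iu}\,t_j^{\,u}\Big)_{i,i'}\qquad\text{or}\qquad Y\mapsto\Big(\sum_{u}Y_{ui'}\,t_j^{\,a-1-u}\Big)_{i,i'}
\]
to the first or second array respectively, then $E_q$, and repair. Multiplying a held polynomial by $t^m$ means multiplying its node by $\beta^{-m}$, which changes neither norms nor errors. Now multiply the two arrays entrywise and repair.

The resulting array is coded. Up to a known factor of at least $S^2$, its image under $\Pi_q^{\otimes c}$ has the entry
\[
\sum_{u,u'}A_{iu}B_{u'i'}\prod_{j=1}^ct_j^{\,u_j-u'_j+a-1}
\]
at position $(i,i')$, where $u_j,u'_j$ are the base-$a$ digits of $u,u'$. Expansions in base $2a$ are unique. The coefficient of $t^m$ with $m=\sum_j(a-1)(2a)^{j-1}$ is therefore $(AB)_{ii'}$.

Steps 4 and 5 and the first two paragraphs of Step 6 apply as before, with $M_0=O(c^4Kb)$. For a register with positive flag we have $\|k\|\le\sqrt\beta/8$. Hence $\beta^{m-1}k(1/\beta)\in\Z+(k_m+\vartheta)/\beta$ with $|\vartheta|\le1$. Since $|\sin y-y|\le|y|^3/6$ and $|\tilde z-k(1/\beta)|\le\beta^{-\ell-3}$, we get
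\[
\Big|\frac{\beta}{2\pi}\sin\big(2\pi\beta^{m-1}\tilde z\big)-k_m\Big|\le2 .
\]
One neuron computes this sine from $h^\Delta\tilde z$, and its output is always bounded. The flags cross the same layer through $\phi\mapsto2^s\sin(2^{-s}\phi)$. A single decoder now repairs the array using \eqref{eq:soft}, applies $\Pi_q^{\otimes c}$ and divides by the scale. This gives $AB$ within $\eps$. The depth is $O(c^4b)$ and the size is $O(c^6Kb^2)$, where $K\le d^{2+\eta}$. Since $\eta$ is arbitrary, the bounds follow.
\end{proof}

\subsection{Neural Network Approximation of the Inverse and the Parametric Map}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 2, and of Theorem~\ref{thm:sine} for inversion]
We use Schulz's iteration \cite{Sch} with increasing precision. Let $\rho_j=(1-\kappa^{-2})^{(3/2)^j}$ and $X_0=A^T$, and suppose that
\begin{equation}\label{eq:schulz}
\|X_{j+1}-X_j(2I-AX_j)\|_2\le\delta_j:=\frac{\rho_{j+1}}{2\kappa^2}.
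\end{equation}
We claim that $\|I-AX_j\|_2\le\rho_j$. This holds for $j=0$, because the spectrum of $AA^T$ lies in $[\kappa^{-2},1]$. Moreover, $I-AX_j(2I-AX_j)=(I-AX_j)^2$ and $\sqrt{\rho_j}\le1-1/(2\kappa^2)$. Hence
\[
\|I-AX_{j+1}\|_2\le\rho_j^2+\delta_j=\rho_{j+1}\Big(\sqrt{\rho_j}+\frac1{2\kappa^2}\Big)\le\rho_{j+1}.
\]
It follows that $\|X_j\|_2\le2\kappa$ and $\|A^{-1}-X_j\|_2\le\kappa\rho_j$. We stop at the first $J$ with $\rho_J\le\eps/\kappa$. Then $J=O(\log\kappa+\log\log(1/\eps))$ and $\rho_J\ge(\eps/\kappa)^{3/2}$.

To realize \eqref{eq:schulz}, divide the factors by $4\kappa$ and use two multiplication networks of accuracy $\delta_j/\kappa^{O(1)}$. The matrices $A$ and $X_j$ are carried alongside with error $(\eps/(d\kappa))^{C}$. This costs $O(d^2)$ parameters per layer, which is within the size bound of the multiplication networks. The numbers $\log(1/\rho_j)$ grow geometrically, so for $m=1,2$,
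\[
\sum_{j<J}\log^m(\kappa/\delta_j)=O\big(\log^m(\kappa/\eps)+J\log^m\kappa\big)=O\big(\log^m(1/\eps)+\log^{m+1}\kappa\big).
\]
The case $m=1$ gives the depth and the case $m=2$ gives the size. Every accuracy used is at least $(\eps/(d\kappa))^{O(1)}$, which gives the bound on $\Lambda$ in Theorem~\ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pde}]
Use Theorem~\ref{thm:upper} with $\lambda=\omega/2-1$. Put $\eps'=\eps/(32\kappa^3)$, $G=B_\mu^TB_\mu$ and $w=B_\mu^T\mathbf r_\mu$. Cut the outputs of $\Phi^{\mathrm{data}}$ into $\lceil N/d\rceil$ blocks of $d$ rows and pad them with zeros to square matrices. After scaling, compute the block products to accuracy $\eps'/(2N)$ and add them. This gives $\tilde G$ and $\tilde w$ within $4\eps'$ of $G$ and $w$, with $O(Nd^{\omega/2+\eta}\log^2(N\kappa/\eps))$ parameters.

Since $4\eps'\le\kappa^{-2}/2$, we have $\|\tilde G^{-1}\|_2\le2\kappa^2$ and $\tilde G/2\in\mathcal A_{4\kappa^2}$. Also $\|\mathbf c_\mu\|_2\le\kappa$, and so
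\[
\|\tilde G^{-1}\tilde w-\mathbf c_\mu\|_2=\big\|\tilde G^{-1}\big(\tilde w-w+(G-\tilde G)\mathbf c_\mu\big)\big\|_2\le8\kappa^2(1+\kappa)\eps'\le\eps/2 .
\]
One inversion network and one multiplication network, of accuracy $\eps/\kappa^{O(1)}$, compute $\tilde G^{-1}\tilde w$ within $\eps/2$. The vector $\tilde w$ is carried past the first of them. As $N\ge d$, their size is within the stated bound.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $X$ range over the sphere $\{X\in\R^{d\times d}:\|X\|_2=1\}$. For multiplication use the input $(I,X)$. For inversion use the input $(2I+X)^{-1}\in\mathcal A_3$. In both cases, the correct outputs for $X$ and $-X$ differ by $2X$.

Suppose that some $W_j$ has fewer than $d^2$ non-zero rows. Then layer $j$ is a continuous function of $X$ with fewer than $d^2$ non-constant coordinates. By the Borsuk--Ulam theorem, it takes the same value at some pair $X,-X$. The network then has error at least $1$ at one of the two inputs, a contradiction. Thus each $W_j$ has at least $d^2$ non-zero entries, and $M\ge d^2L$. This also proves the last assertion of Theorem~\ref{thm:sine}.

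Next let $m=\lfloor d/3\rfloor$ and $X,Y\in\{0,1\}^{m\times m}$. A multiplication network approximates $XY$ directly. For an inversion network we use the standard block matrix
\[
Q=\frac1{3m}\begin{pmatrix}0&X&0\\0&0&Y\\0&0&0\end{pmatrix},
\]
padded with zeros to order $d$. Since $\|Q\|_2\le1/3$, we have $(I-Q)/2\in\mathcal A_3$. Its inverse $2(I+Q+Q^2)$ contains the block $2XY/(9m^2)$. In both cases, an evaluation of the network within $d^{-3}$ in each entry determines $XY$ by scaling and rounding, because $(9m^2/2)\cdot2d^{-3}\le1/3$.

Discard the hidden neurons that have no non-zero outgoing weight. At most $M$ remain. With $H=CM\Lambda$, each layer is $H$-Lipschitz for the maximum norm, and the values in layer $j$ are bounded by $H^j$. Round the inputs, the parameters and all intermediate results to multiples of $2^{-s}$. Each layer introduces an error of at most $H^{L+2}2^{-s}$, so the output error is at most $(L+1)H^{2L+2}2^{-s}$. This is below $d^{-3}$ for some $s=O(L\log H)$, and all numbers then have $O(s)$ bits.

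The evaluation consists of $O(M)$ additions, multiplications and applications of $\varrho$. Each needs $O(s\log^{O(1)}s)$ gates, by fast integer multiplication \cite{SchS} and Assumption~\ref{as:comp}. Finally, $L\le M$ gives $\log s=O(\log H)$. Hence $\mathrm{Bit}(m)\le CML\log^C(M\Lambda)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Networks with any smooth nonlinear activation multiply and invert matrices uniformly with exponent $1+\omega/2$, and this lowers the known size bounds for reduced collocation maps. If $\wb=\omega$, then \eqref{eq:law} determines the exponent asked for in \cite{RB} for the usual smooth Lipschitz activations, with parameters up to $\exp(d^{o(1)})$. For sine networks with unrestricted parameters, the exponent is $2$ without any hypothesis.

These results concern expressivity. The constants are very large, and the networks work with about $d^\lambda$ digits, so they do not give a faster floating-point algorithm. The construction also needs curvature, because it multiplies two long numbers with a bounded number of neurons. We have not decided whether ReLU networks, to which Theorem~\ref{thm:lower} applies, attain the exponent $1+\omega/2$. Nor have we decided whether connections that skip layers allow a smaller exponent.

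\end{document}
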